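\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Personalized Prediction By A Projected Perceptron:\\ A Short Proof Under Well-Behaved Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier simple enough to read may be inaccurate on a population and yet accurate on a large part of it. Given a query point, \emph{personalized prediction} asks for a sparse linear classifier together with a homogeneous halfspace that contains the query and on which the classifier rarely errs. Huang and Juba gave a polynomial-time $O(\opt^{1/4})+\epsilon$ guarantee for this problem under well-behaved distributions and arbitrary labels. We give a short, self-contained proof through a simpler algorithm: enumerate the sparse classifiers with bounded integer weights, and run a projected Perceptron on the errors of each. The analysis involves no angles, no concentration of gradients and no list learning. It needs fewer assumptions and yields the stronger bound $O(\sqrt{\opt\ln(e/\opt)})+\epsilon$, which answers a question of Huang and Juba.
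\end{abstract}

\section{Introduction}

When a prediction informs a decision about one person, such as a choice of treatment, we would like the rule behind it to be short. A short rule need not work for everyone. It is still useful if it works on a large group to which that person belongs, called a \emph{reference class}. This work revisits the problem of finding the rule and the group together, and shows that the classical Perceptron argument solves it.

\subsection{Background}

Huang and Juba \cite{HJ} formulated this task as \emph{personalized prediction}. Their rules are linear classifiers with $s=O(1)$ nonzero weights, and their groups are homogeneous halfspaces containing a given query. Suppose that the attributes follow a well-behaved distribution and that some rule has conditional error at most $\opt$ on some such group. Their main theorem \cite[Theorem 4.2]{HJ} states that a pair with conditional error $O(\opt^{1/4})+\epsilon$ can be found, with probability $1-\delta$, in time $\poly(d,1/\epsilon,1/\delta)$.

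Their proof combines a robust list learner for the rules with a gradient descent on the sphere for the groups. The descent is analyzed through its angle to the optimal normal vector. We know of no other proof.

\subsection{Our Results}

\textbf{A short proof:} We prove this guarantee for a simpler algorithm (cf.\ Theorem \ref{thm:main}). The only outside facts used are the inequalities of Markov, H\"older and Hoeffding.

\textbf{A stronger bound:} The same proof gives error $O(\sqrt{\opt\ln(e/\opt)})+\epsilon$. Whether $\tilde O(\sqrt{\opt})$ is attainable is the first question in \cite[Section 5]{HJ}. Our algorithm is not told $\opt$, and our assumptions concern only one-dimensional marginals.

\textbf{Reference classes:} We also recover the reference class guarantee \cite[Theorem 3.1]{HJ}, with one necessary correction. Its sample bound is stated without dependence on $d$, and no algorithm can meet such a bound (cf.\ Proposition \ref{prop:lower}). Ours is linear in $d$, which is the best possible dependence.

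\textbf{Organization:} Section \ref{sec:prelim} fixes the setting. Section \ref{sec:ref} handles a finite set of classifiers, and Section \ref{sec:pers} handles all sparse linear classifiers. The proofs for these two sections are in Appendices \ref{app:ref} and \ref{app:pers}. Appendix \ref{app:compare} compares our results with those of \cite{HJ} and is not needed for the main theorem.

\subsection{Technical Overview}

Fix a classifier. We want a halfspace that avoids its errors, so we give these errors to the Perceptron as negative examples and ignore all other examples. After each step we project the weight vector so that its halfspace contains the query. While the halfspace contains many errors, the inner product of the weight vector with the optimal normal vector grows linearly in expectation. Its length grows only like the square root of the number of steps. Hence a typical iterate contains few errors.

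Since we never normalize, all we need from the projection is that it neither lowers this inner product nor increases the length. Since every step uses a fresh example, it suffices to take expectations.

The candidate classifiers need not be learned. The marginals have bounded density, so rounding the coefficients of a linear classifier changes few predictions, and one fixed grid serves for all labelings. Table \ref{tab:compare} lists what these observations replace.

\begin{table}[ht]
\caption{Ingredients of the two proofs.}\label{tab:compare}
\centering\small
\begin{tabular}{p{2.3cm}p{7.2cm}p{5cm}}
\toprule
Step & Huang and Juba \cite{HJ} & This work\\
\midrule
Progress & Planar decomposition of the gradient and a rearrangement lemma & One pointwise inequality\\
Convergence & Correlation improvement, angle contraction, contractive projection and wedge lemmas & Two telescoping sums\\
Sampling & Bernstein bound for gradients and a Chernoff bound for ratios & Repetition and Hoeffding's inequality\\
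Candidates & List learning through VC bounds, vertices of linear programs and bit complexity & Rounding to integers\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The projection that keeps the query inside the halfspace comes from \cite{HJ}, as does the plan of fitting a halfspace to each candidate and then validating. Without a query, Huang and Juba \cite{HJcond} had earlier obtained $\tilde O(\sqrt{\opt})$ under Gaussian marginals.

The Perceptron is due to Rosenblatt \cite{Ros}, and the comparison of inner product with length is Novikoff's argument \cite{Nov}. Mohri and Rostamizadeh \cite{MR} survey its non-separable and statistical versions. The closest work in technique is by Frei, Cao and Gu \cite{FCGa,FCGb}, who obtain $\tilde O(\sqrt{\opt})$ for ordinary agnostic classification from anti-concentration and sub-exponential tails. In particular, \cite{FCGb} combines Novikoff's argument with a three-way split according to the margin, and our Lemma \ref{lem:drift} is a one-sided version of that split. Block and Simchowitz \cite{BS} also analyze the Perceptron under bounded directional densities and corrupted labels.

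Returning a random iterate and boosting confidence by repetition are standard, as is learning from a finite cover \cite{BI}. Our contribution is to show that these elementary tools suffice for personalized prediction.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical Notations}

Examples $(x,y)$ are drawn from a distribution $\D$ on $\R^d\times\{0,1\}$, and $\|\cdot\|$ is the Euclidean norm. We write $h(w)=\{x:\ip{w}{x}\ge0\}$. The query is $q\in\R^d$. Note that $q\in h(w)$ if and only if $w\in h(q)$. The class $\cC_s$ of \emph{$s$-sparse linear classifiers} consists of the maps $x\mapsto\one[\ip{a}{x}\ge b]$, where $b\in\R$ and $a$ has at most $s$ nonzero coordinates.

Let $\Pi$ be the projection onto $h(q)$. Thus $\Pi u=u$ if $u\in h(q)$. Otherwise $\Pi u=u-\ip{u}{q}q/\|q\|^2$, which is an orthogonal projection and adds a positive multiple of $q$ to $u$. In both cases,
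\begin{equation}\label{eq:proj}
\Pi u\in h(q),\qquad \|\Pi u\|\le\|u\|,\qquad \ip{v}{\Pi u}\ge\ip{v}{u}\quad\text{for all }v\in h(q).
\end{equation}

Our error bounds use $\psi(\eta)=\sqrt{\eta\ln(e/\eta)}$ on $[0,1]$, with $\psi(0)=0$. Since $\ln(e/\eta)$ is decreasing and lies between $1$ and $2\eta^{-1/2}$,
\begin{equation}\label{eq:psi}
\eta\le\psi(\eta)\le2\eta^{1/4},\qquad \psi(\eta+\eta')\le\psi(\eta)+\psi(\eta')\quad\text{when }\eta+\eta'\le1.
\end{equation}

Hoeffding's inequality \cite{Hoe} states that $\Pr[\sum_i(X_i-\E X_i)\ge t]\le\exp(-2t^2/\sum_i\ell_i^2)$ for $t>0$ and independent $X_i$ confined to intervals of lengths $\ell_i$. Running time counts arithmetic operations, and drawing an example costs $d$. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

\subsection{Personalized Prediction And Distributional Assumptions}

For a classifier $c$ and a vector $w$, define the \emph{conditional error} and the \emph{error mass} by
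\[
\err(c,w)=\Pr[c(x)\ne y\mid x\in h(w)],\qquad \mu(c,w)=\Pr[c(x)\ne y,\ x\in h(w)].
\]
Personalized prediction is the problem of minimizing $\err(c,w)$ over $c\in\cC_s$ and $w$ with $q\in h(w)$. Nothing is assumed about the labels. For the attributes we assume the following.

\begin{definition}[Regular Marginal]
The $x$-marginal of $\D$ is \emph{regular}, with constants $K,U,L>0$, if for every unit vector $u$:
\begin{itemize}
\item[\textup{(R1)}] $(\E|\ip{u}{x}|^r)^{1/r}\le Kr$ for all $r\ge1$;
\item[\textup{(R2)}] $\ip{u}{x}$ has a density bounded by $U$;
\item[\textup{(R3)}] $\Pr[x\in h(u)]\ge L$.
\end{itemize}
\end{definition}

Every well-behaved marginal in the sense of \cite[Definition B.1]{HJ} is regular, whether or not it is centered. Indeed, (R1) is the first condition there and (R2) is part of the second. The third condition bounds the density of $\ip{u}{x}$ below by $L$ on $[-1,1]$, which gives (R3). As in \cite{HJ}, asymptotic notation treats $K,U,L$ and $s$ as constants.

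By (R3),
\begin{equation}\label{eq:mass}
\mu(c,w)\le\err(c,w)\le\mu(c,w)/L.
\end{equation}
We may therefore work with $\mu$ throughout and never estimate a conditional probability.

\section{Learning Of Homogeneous Halfspace Reference Class}\label{sec:ref}

In this section the classifier comes from a finite set $\cG$, each member of which can be evaluated in time $O(d)$. Reference class learning is the case in which $\cG$ contains only the constant $1$.

\subsection{Algorithm Overview}

Algorithm \ref{alg:ref} runs Algorithm \ref{alg:perc} several times for each classifier and keeps the pair that does best on a validation sample. In Algorithm \ref{alg:perc} and its analysis the classifier $c$ is fixed, and we write
\[
I_w(x,y)=\one[c(x)\ne y,\ x\in h(w)],\qquad\text{so that}\quad \E I_w=\mu(c,w).
\]

\begin{algorithm}[ht]
\caption{$\textsc{BestPair}(\cG,q,\epsilon,\delta)$}\label{alg:ref}
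\begin{algorithmic}[1]
\STATE $T\gets\lceil d/\epsilon^4\rceil$, \quad $k\gets\lceil\log_2(2/\delta)\rceil$, \quad $m\gets\lceil\epsilon^{-2}\ln(4k|\cG|/\delta)\rceil$
\STATE for each $c\in\cG$, form $k$ pairs $(c,w)$ from independent runs $w\gets\textsc{Perceptron}(c,q,T)$
\STATE \textbf{return} the pair with the least empirical error mass on $m$ fresh examples
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Perceptron}(c,q,T)$}\label{alg:perc}
\begin{algorithmic}[1]
\STATE $w_0\gets0$
\FOR{$t=1,\dots,T$}
\STATE draw a fresh example $(x_t,y_t)$ and let $I_t\gets I_{w_{t-1}}(x_t,y_t)$
\STATE $w_t\gets\Pi(w_{t-1}-I_tx_t)$
\ENDFOR
\STATE choose $\tau$ uniformly from $\{0,\dots,T-1\}$
\STATE \textbf{return} $w_\tau$, or any nonzero vector of $h(q)$ if $w_\tau=0$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

The following theorem and the two steps leading to it are proved in Appendix \ref{app:ref}.

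\begin{theorem}[Finite Classes]\label{thm:finite}
Let $\D$ have a regular marginal, and let $\eta,\epsilon,\delta\in(0,1)$. Suppose that $\mu(c,v)\le\eta$ for some $c\in\cG$ and some unit vector $v$ with $q\in h(v)$. Then Algorithm \ref{alg:ref} returns $c^*\in\cG$ and $w^*\ne0$ with $q\in h(w^*)$ such that, with probability at least $1-\delta$,
\[
\err(c^*,w^*)\le\frac{4+2U+10K}{L}\,\max\{\psi(\eta),\epsilon\}.
\]
It uses $\tilde O(|\cG|d/\epsilon^4)$ examples and $\tilde O(|\cG|d^2/\epsilon^4)$ time.
\end{theorem}

An update on $x$ adds $-\ip{v}{x}$ to the inner product with $v$. This gain is at least $\gamma$ unless $x$ lies in a slab of width $\gamma$ or is one of the few errors inside $h(v)$. The first step bounds the cost of these two exceptions.

\begin{lemma}[Expected Progress]\label{lem:drift}
Let $\D,c,v,\eta$ be as in Theorem \ref{thm:finite}, and put $A=1+U+3K$. For every $w\in\R^d$ and $\gamma\ge\psi(\eta)$,
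\[
\E[-I_w\ip{v}{x}]\ge\gamma\,\mu(c,w)-A\gamma^2.
\]
\end{lemma}

The total progress cannot exceed $\|w_T\|$, whose expectation is $O(\sqrt{dT})$. This gives the second step.

\begin{proposition}[A Random Iterate Is Good]\label{prop:perc}
In the same setting, let $\gamma\ge\psi(\eta)$ and $T\ge d/\gamma^4$. The output $w$ of Algorithm \ref{alg:perc} satisfies $q\in h(w)$ and $\E\,\mu(c,w)\le(A+2K)\gamma$.
\end{proposition}

\textbf{Reference classes:} Suppose that $q\in h(v)$ and $\Pr[y=1\mid x\in h(v)]\ge1-\eta$. With $\cG=\{1\}$ and $\epsilon=\eta^{1/4}$, Theorem \ref{thm:finite} gives a halfspace $h(w^*)\ni q$ with $\Pr[y=1\mid x\in h(w^*)]\ge1-O(\eta^{1/4})$, using $\tilde O(d/\eta)$ examples and $\tilde O(d^2/\eta)$ time. The bounds stated in \cite[Theorem 3.1]{HJ} are $\tilde O(1/\eta)$ and $\tilde O(d\eta^{-9/4})$. Ours are no worse in $\eta$, and Proposition \ref{prop:lower} shows that the extra factor $d$ cannot be avoided.

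\section{Application: Personalized Prediction}\label{sec:pers}

It remains to replace $\cC_s$ by a finite set. Let $\cG_n$ consist of the members of $\cC_s$ whose weights and threshold are integers in $[-n^3,n^3]$. This set can be listed directly, and $|\cG_n|\le d^s(2n^3+1)^{s+1}$.

\subsection{Algorithm And Performance Analysis}

\begin{algorithm}[ht]
\caption{$\textsc{Personalize}(q,s,\epsilon,\delta)$}\label{alg:pers}
\begin{algorithmic}[1]
\STATE $n\gets\lceil\epsilon^{-4}\rceil$
\STATE $(c^*,w^*)\gets\textsc{BestPair}(\cG_n,q,\epsilon,\delta)$
\STATE \textbf{return} the pair $(c^*,w^*)$ and the prediction $c^*(q)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Personalized Prediction]\label{thm:main}
Let $\D$ have a regular marginal, for instance a well-behaved one. Let $s=O(1)$, $q\in\R^d$, $\opt\in[0,1]$ and $\epsilon,\delta\in(0,1)$. Suppose that some $(c,v)\in\cC_s\times\R^d$ has $q\in h(v)$ and $\err(c,v)\le\opt$. Then Algorithm \ref{alg:pers} runs in time $\poly(d,1/\epsilon,\log(1/\delta))$ and returns $c^*\in\cC_s$ and $w^*\ne0$ with $q\in h(w^*)$ such that, with probability at least $1-\delta$,
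\[
\err(c^*,w^*)\le C\,(\psi(\opt)+\epsilon),
\]
where $C\ge1$ depends only on $K,U,L,s$. In particular, running it with $\epsilon/C$ in place of $\epsilon$ gives
\[
\err(c^*,w^*)\le C\sqrt{\opt\ln(e/\opt)}+\epsilon\le2C\,\opt^{1/4}+\epsilon.
\]
\end{theorem}

The theorem follows from Theorem \ref{thm:finite} and the next lemma. Both proofs are in Appendix \ref{app:pers}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\D$ have a regular marginal, and put $B=2U+sK+1$. For every $c\in\cC_s$ and every integer $n\ge1$, some $c'\in\cG_n$ has $\Pr[c(x)\ne c'(x)]\le B/n$.
\end{lemma}

\section{Limitations And Future Directions}

We chose the grid for ease of proof. Its size is a polynomial of higher degree in $1/\epsilon$ than the size of the list in \cite{HJ}, and both grow like $d^s$. Avoiding enumeration would be necessary to handle classifiers that are not sparse.

The square root in our bound comes from balancing the mass of a slab against the effect of the errors inside $h(v)$. We do not know whether $O(\opt)+\epsilon$ is attainable in polynomial time. We also do not treat reference classes given by general halfspaces.

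\appendix

\section{Analysis Of Algorithm \ref{alg:ref}}\label{app:ref}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Put $z=\ip{v}{x}$. For every example,
\[
I_w\cdot(\gamma+z)\le\gamma\,\one[-\gamma<z<0]+I_v\cdot(\gamma+|z|).
\]
Indeed, the left side is at most $0$ if $z\le-\gamma$ and at most $\gamma$ if $-\gamma<z<0$, while $I_w\le I_v$ if $z\ge0$.

By (R2), $\Pr[-\gamma<z<0]\le U\gamma$. Also $\E I_v\le\eta\le\gamma$. Take $r=\ln(e/\eta)>1$, so that $\eta^{-1/r}\le e$. H\"older's inequality and (R1) give
\[
\E[I_v|z|]\le\eta^{1-1/r}Kr\le eK\psi(\eta)^2\le3K\gamma^2.
\]
Taking expectations in the first display yields $\gamma\,\mu(c,w)+\E[I_wz]\le(U+1+3K)\gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:perc}]
By \eqref{eq:proj}, every iterate lies in $h(q)$, and
\[
\ip{v}{w_t}\ge\ip{v}{w_{t-1}}-I_t\ip{v}{x_t},\qquad \|w_t\|^2\le\|w_{t-1}\|^2+\|x_t\|^2.
\]
The second inequality uses $I_t\ip{w_{t-1}}{x_t}\ge0$. The example $(x_t,y_t)$ is independent of $w_{t-1}$, so Lemma \ref{lem:drift} applies conditionally on $w_{t-1}$. Moreover $\E\|x_t\|^2\le4K^2d$ by (R1). Summing both inequalities over $t$ and taking expectations,
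\[
T\big(\gamma\,\E\,\mu(c,w_\tau)-A\gamma^2\big)\le\E\ip{v}{w_T}\le\sqrt{\E\|w_T\|^2}\le2K\sqrt{dT}\le2KT\gamma^2.
\]
Hence $\E\,\mu(c,w_\tau)\le(A+2K)\gamma$. Replacing $w_\tau=0$ by another vector cannot increase $\mu$, because $h(0)=\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\gamma=\max\{\psi(\eta),\epsilon\}$, so that $T\ge d/\gamma^4$. By Proposition \ref{prop:perc} and Markov's inequality, each run for $c$ has $\mu(c,w)\le2(A+2K)\gamma$ with probability at least $1/2$. So some run achieves this, except with probability $2^{-k}\le\delta/2$.

By Hoeffding's inequality, all $k|\cG|$ empirical error masses are within $\epsilon$ of their true values, except with probability $2k|\cG|e^{-2m\epsilon^2}\le\delta/2$. When both events hold,
\[
\mu(c^*,w^*)\le2(A+2K)\gamma+2\epsilon\le(4+2U+10K)\gamma,
\]
and \eqref{eq:mass} gives the error bound. Every run returns a nonzero vector of $h(q)$. The algorithm draws $k|\cG|T+m$ examples and takes $O(dk|\cG|(T+m))$ time.
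\end{proof}

\section{Analysis Of Algorithm \ref{alg:pers}}\label{app:pers}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Write $c(x)=\one[\ip{a}{x}\ge b]$. Both constant classifiers are in $\cG_n$, so we may assume $a\ne0$ and rescale $(a,b)$ so that $\|a\|=n^2$.

If $|b|>n^3$, then $c$ agrees with the constant $\one[0\ge b]$ unless $|\ip{a}{x}|>n^3$. By (R1) and Markov's inequality, this has probability at most $K/n$.

Otherwise, round $b$ and the coordinates of $a$ up to integers. Zeros stay zero, so the result $(a',b')$ defines some $c'\in\cG_n$. The change $\Delta=\ip{a'-a}{x}-(b'-b)$ has $\E|\Delta|\le sK+1$ by (R1). The two classifiers can differ only if $|\ip{a}{x}-b|\le|\Delta|$. By (R2) and Markov's inequality,
\[
\Pr[c(x)\ne c'(x)]\le\Pr[|\ip{a}{x}-b|\le n]+\Pr[|\Delta|>n]\le\frac{2U}{n}+\frac{sK+1}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:mass}, $\mu(c,v)\le\opt$. We may take $v$ to be a unit vector: rescale it, or if $v=0$ replace it by any unit vector of $h(q)$, which cannot increase $\mu$. Lemma \ref{lem:round} gives $c'\in\cG_n$ with
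\[
\mu(c',v)\le\eta:=\opt+B\epsilon^4.
\]
If $\eta\ge1$, the claimed bound is at least $1$ for any $C\ge B$. Otherwise Theorem \ref{thm:finite} applies, and $\psi(\eta)\le\psi(\opt)+2B^{1/4}\epsilon$ by \eqref{eq:psi}, which gives the claimed bound. The running time is polynomial because $|\cG_n|=O(d^s\epsilon^{-12(s+1)})$.
\end{proof}

The construction of $c'$ preserves each of the conditions $b=0$ and $b>0$. The theorem therefore also holds if $\cC_s$ and $\cG_n$ are both restricted to zero thresholds, or both to positive thresholds as in \cite[Appendix A]{HJ}.

\section{Comparison With The Original Algorithm}\label{app:compare}

\subsection{The Sample Size Must Grow With The Dimension}

The standard Gaussian is centered and well-behaved, with constants independent of $d$. The following standard counting argument (cf.\ \cite{BI}) therefore rules out a dimension-free sample bound in \cite[Theorem 3.1]{HJ}, even when a perfect reference class exists.

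\begin{proposition}\label{prop:lower}
Let $d\ge2$ and $q=(0,\dots,0,1)$. For a unit vector $v\perp q$, let $x$ be standard Gaussian and $y=\one[x\in h(v)]$. Suppose that an algorithm draws at most $m$ examples and, for every such $v$, returns with probability at least $1/2$ a vector $w$ with $\Pr[y=1\mid x\in h(w)]\ge2/3$. Then $m\ge(d-1)/8-1$.
\end{proposition}

\begin{proof}
The vector $w=0$ never succeeds. For $w\ne0$ the conditional probability is $1-\theta/\pi$, where $\theta$ is the angle between $v$ and $w$. So success requires $\ip{v}{w}\ge\|w\|/2$. Draw $v$ uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}\times\{0\}$. By Hoeffding's inequality, a fixed $w$ succeeds with probability at most $e^{-(d-1)/8}$.

Now fix the $m$ unlabeled points and the algorithm's randomness, which are independent of $v$. At most $2^m$ outputs are possible, one for each labeling. Hence $1/2\le2^me^{-(d-1)/8}$, and the claim follows.
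\end{proof}

The analysis in \cite{HJ} omits the dimension at two points. Its Lemma C.4 requires a step direction of norm at most $1$, but the norm of the empirical gradient is not bounded there. In addition, a concentration bound for a fixed vector is applied to iterates that depend on the sample.

\subsection{Projected Gradient Descent}

With a fresh and large enough batch at each step, the update of \cite[Algorithm 2]{HJ} does achieve its stated error, with the original orders of step size and iteration count. This also follows from Lemma \ref{lem:drift}.

\begin{proposition}
Let $\D,c,v,\eta,\delta$ be as in Theorem \ref{thm:finite}, and let $q\ne0$. Put $\lambda=\eta^{3/4}$ and $T=\lceil2\eta^{-5/4}\rceil$. Start from $q/\|q\|$ and take $T$ steps $w\mapsto w'$, where
\[
u=w-\lambda\hat g,\qquad w'=\Pi u/\|\Pi u\|,
\]
and $\hat g$ is the mean of $I_w(x,y)\,(x-\ip{w}{x}w)$ over $m\ge4K^2dT/(\eta\delta)$ fresh examples. Then all iterates lie in $h(q)$, and with probability at least $1-\delta$ one of them has $\err(c,w)=O(\eta^{1/4})$.
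\end{proposition}

\begin{proof}
Since $\hat g\perp w$, \eqref{eq:proj} gives $\|\Pi u\|\ge\ip{w}{\Pi u}\ge\ip{w}{u}=1$ for any unit $w\in h(q)$. So the iterates are well-defined unit vectors of $h(q)$.

Let $g=\E[\hat g\mid w]$. By (R1), $\|g\|\le K$ and $\E\|\hat g-g\|^2\le4K^2d/m$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|\hat g-g\|\le\sqrt\eta$ at every step. Assume this. Then
\[
\|w'-\Pi u\|=\|\Pi u\|-1\le\|u\|^2-1\le\lambda^2(K+1)^2.
\]
If $\ip{v}{w}\ge0$, then $-\ip{v}{g}\ge\E[-I_w\ip{v}{x}]$, because $I_w\ip{w}{x}\ge0$. In that case Lemma \ref{lem:drift} with $\gamma=2\eta^{1/4}$ gives
\[
\ip{v}{w'}-\ip{v}{w}\ge\lambda\Big(2\eta^{1/4}\mu(c,w)-(4A+1)\sqrt\eta-\lambda(K+1)^2\Big).
\]
The right side is at least $\eta^{5/4}$ whenever $\mu(c,w)\ge(2A+1+(K+1)^2)\eta^{1/4}$. Initially $\ip{v}{w}\ge0$. If every iterate had error mass this large, the last one would have $\ip{v}{w}\ge2$, which is impossible for unit vectors. Now apply \eqref{eq:mass}.
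\end{proof}

\end{document}
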